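\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Over-the-air Policy Gradient without a Controller on Arbitrary Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air aggregation gives federated policy gradient a linear speedup at a communication cost that does not grow with the number of agents, provided that one receiver hears all of them. We show that no such receiver is needed. Consider $N$ half-duplex agents joined by noisy fading links of arbitrary strengths, where every transmission may interfere at every receiver. Let $D$ be the number of hops needed to flood a single message. Given the mean link strengths and local channel knowledge, we deliver to all agents a common average of their $d$-dimensional gradient estimates, as accurate as pooling their samples, in $\Ot(d+D)$ channel uses. The bound involves no spectral gap, degree, geometry or measure of interference, and a converse shows that it is optimal up to logarithmic factors on every undirected graph. It follows that fully decentralized policy gradient retains the iteration and sampling complexities known for an ideal central controller.
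\end{abstract}

\begin{IEEEkeywords}
Decentralized reinforcement learning, over-the-air aggregation, interference, policy gradient, linear speedup.
\end{IEEEkeywords}

\section{Introduction}
Policy gradient (PG) methods solve reinforcement learning (RL) problems by following gradient estimates computed from sampled trajectories~\cite{baxter}. These estimates are noisy, so many trajectories are needed even with variance reduction~\cite{shen}. In federated RL, $N$ agents sample in parallel and average their estimates. Averaging divides the variance by $N$, and this is the source of the linear speedup~\cite{wang24}.

On a wireless channel, averaging can be much cheaper than collecting the individual estimates, because simultaneous signals add up~\cite{nazer07,lee}. Yang, Huang, Dey and Shi~\cite{yang} applied this to PG, and a sketched natural PG variant has followed~\cite{airsnpg}. In~\cite{yang}, averaging vectors in $\mathbb{R}^d$ takes $d$ channel uses for any $N$. The scheme needs a controller that hears all agents and replies over a perfect downlink. A fully decentralized version was left open.

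Earlier work on decentralized averaging falls into three groups. The first uses gossip. Its guarantees depend on the spectral gap of a mixing matrix, both on ideal links~\cite{lu} and over the air~\cite{xing,michelusi}; see also~\cite{survey}. The gap can be polynomially small in $N$ on a network of diameter three. The second group relays sums along trees~\cite{vogels,tyurin}. This removes the gap, but it assumes reliable links that operate in parallel. The third group models interference and exploits geometry. It covers regular or random placements~\cite{giridhar,nazer11,nokleby}, and arbitrary placements in the plane under power-law path loss and power control~\cite{moscibroda,halldorsson}. The hierarchical averaging of~\cite{nokleby} and the polylogarithmic schedules of~\cite{moscibroda,halldorsson} are the results closest to ours. There are also approximation results for computing sums in relay networks, with gaps that depend on the network~\cite{zhan}.

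We ask whether the benefit of over-the-air aggregation survives on an \emph{arbitrary} wireless network, and we prove that it does.
\begin{itemize}
\item For every matrix of link strengths, symmetric or not, averaging at the pooled accuracy takes $\Ot(d+D)$ channel uses (Theorem~\ref{thm:avg}). Up to logarithms, averaging $N$ vectors thus costs what pipelined flooding of one vector costs. To our knowledge, no bound with polylogarithmic overhead was known for general interference patterns.
\item Every protocol needs $\widetilde\Omega(d)$ channel uses, and $\widetilde\Omega(d+D)$ on every undirected graph (Theorem~\ref{thm:lower}).
\item Without a controller, PG reaches an $\epsilon$-approximate stationary point with $\Ot((d+D)/\epsilon)$ channel uses and $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1})$ trajectories per agent (Theorem~\ref{thm:pg}).
\end{itemize}

The proof rests on a dichotomy. If many data streams jam one receiver, then together they are strong enough to be \emph{added} there in analog form, even when none of them can be decoded. If no receiver is jammed, then all streams can advance digitally at once. A simultaneous binary search on how far each stream should advance turns this dichotomy into a schedule.

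The dichotomy and the search are the new ingredients. We borrow cooperative flooding levels from~\cite{sirkeci}, sliding-window decoding from~\cite{xie}, random activation from~\cite{bgi}, and the repeated transmission of residuals from~\cite{sk}. The PG estimator is that of~\cite{shen}, and its analysis follows~\cite{spiderboost}.

Section~II sets up the learning problem and the channel. Section~III states the results, Section~IV applies them to three networks, and Section~V concludes. Proofs are in the appendices.

\emph{Notations:} $[N]=\{1,\dots,N\}$ with $N\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{j}=\sqrt{-1}$. For a random vector, $\|\bs X\|_p\triangleq(\E\|\bs X\|^p)^{1/p}$. The symbols $\Ot$ and $\widetilde\Omega$ hide polylogarithmic factors. We often use the following inequality~\cite{ricard}: if $p\ge2$ and $\E[\bs Y|\bs X]=0$, then
\begin{equation}\label{eq:mart}
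\|\bs X+\bs Y\|_p^2\le\|\bs X\|_p^2+(p-1)\|\bs Y\|_p^2 .
\end{equation}

\section{Problem Formulation}
\subsection{Federated Reinforcement Learning}
As in~\cite{yang}, the agents act in independent copies of one Markov decision process with loss $l$, discount factor $\gamma\in(0,1)$ and horizon $T$. They use a policy $\pi(\bs a|\bs s;\bth)$ with $\bth\in\mathbb{R}^d$, whose cost is
\[
J(\bth)\triangleq\E\Big[\sum_{t=0}^T\gamma^t l(\bs s_t,\bs a_t)\Big].
\]
A random point is $\epsilon$-approximate stationary if $\E\|\nabla J(\bth)\|^2\le\epsilon$. Every agent must obtain such a point.

\subsection{Policy Gradient}
For a trajectory drawn under $\bth$, put $\phi_t=\sum_{\tau\le t}\nabla\log\pi(\bs a_\tau|\bs s_\tau;\bth)$. Differentiating the likelihood of the trajectory shows that
\begin{align}
\hat\nabla J(\bth)&=\sum_{t=0}^T\gamma^t l(\bs s_t,\bs a_t)\,\phi_t,\label{eq:grad}\\
\hat\nabla^2J(\bth)&=\sum_{t=0}^T\gamma^t l(\bs s_t,\bs a_t)\big(\phi_t\phi_t^{\top}+\nabla\phi_t\big)\label{eq:hess}
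\end{align}
are unbiased for $\nabla J(\bth)$ and $\nabla^2J(\bth)$~\cite{baxter,shen}. If $\tilde\bth$ is uniform on the segment from $\bth$ to $\bth'$, then $\hat\nabla^2J(\tilde\bth)(\bth'-\bth)$ is therefore unbiased for $\nabla J(\bth')-\nabla J(\bth)$.

\subsection{Over-the-air Aggregation in a Network}
The agents share one channel with synchronized slots, and a slot is one channel use. In each slot an agent either transmits or listens. If the transmitting agents send $x_u\in\mathbb{C}$, a listening agent $v$ receives
\begin{equation}\label{eq:channel}
y_v=\sum_{u\ne v}h_{uv}x_u+z_v,\qquad h_{uv}=\sqrt{q_{uv}}\,\xi_{uv}e^{\mathrm{j}\psi_{uv}}.
\end{equation}
Here $z_v\sim\mathcal{CN}(0,\sigma^2)$, $\xi_{uv}\ge0$ is a fading amplitude, and $\psi_{uv}$ is a phase. The link strengths $q_{uv}\ge0$ are fixed and arbitrary. In a protocol of $n$ slots, each agent may spend energy $\sum|x_u|^2\le n$. There is no other means of communication.

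Set $q_{vv}=1$ by convention. For sets of agents, write $Q(\I,\U)=\sum_{u\in\I}\sum_{v\in\U}q_{uv}$. The agents reached from $a$ in $t$ hops of cooperative flooding are
\[
\B_a(0)=\{a\},\qquad \B_a(t+1)=\{v:Q(\B_a(t),v)\ge1\}.
\]
These sets increase with $t$. The \emph{flooding depth} $D$ is the least $t$ such that $\B_a(t)=[N]$ for all $a$. If it is finite, then $D<N$.

If the links with $q_{uv}\ge1$ form a strongly connected graph, then $D$ is at most its diameter, whatever the other links are. The threshold $1$ is only a normalization, since $q$ and $\sigma^2$ can be rescaled together. We call the network an \emph{undirected graph} if $q$ is symmetric and has no entry in $(0,1)$. In that case $D$ equals the diameter.

Algorithm~\ref{alg:sum} outlines our summation protocol, which is specified in Appendix~\ref{app:sum}. Applying it repeatedly to residuals gives the averaging routine $\mathsf{Avg}$ of Theorem~\ref{thm:avg}. Algorithm~\ref{alg:pg} is the resulting PG method.

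\begin{algorithm}[t]
\caption{Over-the-air Summation in a Network}\label{alg:sum}
\begin{algorithmic}
\STATE Every agent starts as the holder of its own vector.
\LOOP
\STATE Each holder rounds its vector to a grid, without bias.
\IF{only polylogarithmically many holders remain}
\STATE Flood their vectors in turn and return the sum.
\ENDIF
\STATE Select the largest class of holders of similar weight.
\STATE Spread their vectors digitally, as in Lemma~\ref{lem:plan}.
\STATE Add the vectors of the resulting groups over the air.
\STATE The group centers replace the group members as holders.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Decentralized Over-the-air Policy Gradient}\label{alg:pg}
\begin{algorithmic}
\REQUIRE Common $\bth^0$, stepsize $\alpha$, and integers $K,M_0,M$.
\FOR{$k=0,\dots,K-1$, at every agent $i$,}
\IF{$NM$ divides $k$}
\STATE Let $\bs X_i$ be the mean of $M_0$ fresh copies of $\hat\nabla J(\bth^k)$.
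\STATE $\bs v_k=\mathsf{Avg}(\bs X_1,\dots,\bs X_N)$.
\ELSE
\STATE Let $\bs X_i$ be the mean of $M$ fresh copies of $\hat\nabla^2J(\tilde\bth)(\bth^k-\bth^{k-1})$, each with its own $\tilde\bth$.
\STATE $\bs v_k=\bs v_{k-1}+\mathsf{Avg}(\bs X_1,\dots,\bs X_N)$.
\ENDIF
\STATE $\bth^{k+1}=\bth^k-\alpha\bs v_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
The first assumption is in force throughout. The second is needed only for Theorem~\ref{thm:pg}.

\begin{assumption}\label{asm:channel}
The depth $D$ is finite. All amplitudes, phases and noises are independent across links and slots, of each other, and of the agents' samples. The phases are uniform, $\E\xi_{uv}=m_h>0$, and $\|\xi_{uv}\|_p\le\sqrt p$ for all $p\ge2$. The agents know $q$, $m_h$ and $\sigma^2$, and they share a random seed. In each slot, an agent knows the phases of its outgoing links and the gains of its incoming links.
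\end{assumption}

After scaling, this covers Rayleigh, Nakagami and bounded fading. Hidden constants may depend on $m_h$.

\begin{assumption}\label{asm:policy}
For all $\bs s,\bs a,\bth$, we have $0\le l(\bs s,\bs a)\le\overline l$, $\|\nabla\log\pi(\bs a|\bs s;\bth)\|\le G$ and $\|\nabla^2\log\pi(\bs a|\bs s;\bth)\|\le F$.
\end{assumption}

These are the conditions of~\cite{yang}, with the Hessian measured in spectral norm. They bound the norms of \eqref{eq:grad} and \eqref{eq:hess} by
\[
V\triangleq\frac{G\overline l}{(1-\gamma)^2}\quad\text{and}\quad
L\triangleq\frac{2G^2\overline l}{(1-\gamma)^3}+\frac{F\overline l}{(1-\gamma)^2},
\]
respectively. In particular, $J$ is $L$-smooth.

Three lemmas lead to the main theorem. Put
\[
\Gamma\triangleq1+\lceil\log_2(D+1)\rceil,\qquad k_0\triangleq4\Gamma .
\]
A \emph{family} is a set $\Hs\subseteq[N]$ of sources with an integer radius $t_a\le D$ for each $a\in\Hs$. A \emph{star} in the family is a pair $(u,\C)$, with center $u\in[N]$ and $\C\subseteq\Hs$, such that
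\begin{equation}\label{eq:star}
|\C|\ge k_0\quad\text{and}\quad Q(\B_a(t_a),u)\ge1/|\C|\ \text{ for all }a\in\C.
\end{equation}
The first lemma shows that, in the absence of stars, all sources can flood at once.

\begin{lemma}\label{lem:flood}
Suppose a family has no star, and each source has a message of $b$ bits. With probability at least $1-\delta$, the message of every $a\in\Hs$ can be delivered to all of $\B_a(t_a+1)$ within a total of
\[
\mathcal{O}\big((1+\sigma^2)(b+D)\log^3(2N)\log(Nb/\delta)\big)
\]
slots. Moreover, each agent lies in fewer than $k_0$ of the sets $\B_a(t_a+1)$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:flood}.
\end{proof}

The vectors in a star can be added at its center, but only after the sets $\B_a(t_a)$ have learned them, and stars are what obstruct this learning. The second lemma breaks the circle.

\begin{lemma}\label{lem:plan}
Let $\Hs\subseteq[N]$ with $|\Hs|\ge k_0$. From $q$ one can compute, in polynomial time, radii $r_a$ for $a\in\Hs$, disjoint groups $\C_1,\C_2,\ldots\subseteq\Hs$, and centers $u_1,u_2,\ldots$ such that the sets $\I_a\triangleq\B_a(r_a)$ satisfy the following.
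\begin{enumerate}
\item[(a)] Fewer than $\Gamma$ applications of Lemma~\ref{lem:flood} deliver the message of every $a\in\Hs$ to all of $\I_a$.
\item[(b)] Each agent lies in at most $\Gamma k_0$ of the sets $\I_a$.
\item[(c)] $|\C_i|\ge2$, and $Q(\I_a,u_i)\ge1/(2\Gamma|\C_i|)$ for all $a\in\C_i$.
\item[(d)] The groups cover at least half of $\Hs$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:plan}.
\end{proof}

Merging the groups removes a quarter of $\Hs$. Hence polylogarithmically many analog steps suffice, however large $D$ is, and their errors can be kept small.

\begin{lemma}\label{lem:sum}
Let $\eta\in(0,1]$, $p\ge2+\ln(Nd(1+\sigma^2)/\eta)$ and $\omega>0$ be known. Suppose the agents hold random vectors $\bs x_i\in\mathbb{R}^d$, possibly dependent, with
\begin{equation}\label{eq:input}
\Big\|\sum_ic_i\bs x_i\Big\|_p^2\le\omega^2\sum_ic_i\quad\text{for all }c\in[0,1]^N .
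\end{equation}
Algorithm~\ref{alg:sum} uses $(1+\sigma^2)(d/\eta+D)p^{\mathcal{O}(1)}$ slots. With probability at least $1-Np^{\mathcal{O}(1)}e^{-p}$, all agents output $\sum_i\bs x_i+\bs e$, where $\bs e$ is a random vector with mean zero given everything before the call, and $\|\bs e\|_p^2\le\eta N\omega^2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:sum}.
\end{proof}

\begin{theorem}\label{thm:avg}
Let $\kappa,\delta\in(0,1)$, and let $B\ge0$ and $\nu>0$ be known. Suppose the agents hold independent vectors $\bs X_i\in\mathbb{R}^d$ with a common mean $\bs g$, where $\|\bs g\|\le B$ and $\|\bs X_i-\bs g\|_p\le\nu\sqrt p$ for all $p\ge2$. Let $\bar{\bs X}=\frac1N\sum_i\bs X_i$. On every network satisfying Assumption~\ref{asm:channel}, there is a protocol $\mathsf{Avg}$ that uses
\[
(1+\sigma^2)\Big(\frac d\kappa+D\Big)\,\mathrm{polylog}\frac{Nd(1+\sigma^2)(2+B/\nu)}{\kappa\delta}
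\]
slots, and a random vector $\hat{\bs g}$ with
\begin{equation}\label{eq:avg}
\E[\hat{\bs g}\,|\,\bs X_1,\dots,\bs X_N]=\bar{\bs X},\qquad
\E\|\hat{\bs g}-\bar{\bs X}\|^2\le\frac{\kappa\nu^2}{N},
\end{equation}
such that all agents output $\hat{\bs g}$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:avg}.
\end{proof}

\begin{remark}
By \eqref{eq:avg}, the whole network acts as one receiver that adds unbiased noise of variance $\mathcal{O}(1/N)$, followed by a perfect downlink. There is no consensus error. The theorem is not specific to RL and applies equally to minibatch gradients in supervised learning.
\end{remark}

\begin{remark}
Knowledge of the incoming amplitudes is used only to subtract decoded bits in Lemma~\ref{lem:flood}. If only phases are known, that lemma can be applied to one bit at a time, so that there is nothing to subtract. Theorem~\ref{thm:avg} then holds with $dD$ in place of $D$.
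\end{remark}

The next theorem applies to all protocols, analog or digital.

\begin{theorem}\label{thm:lower}
Let $\sigma^2=1$, and let the $\bs X_i$ be independent $\mathcal{N}(0,\nu^2I_d/d)$ vectors. Suppose that after $n$ slots, the output of each agent is within $\nu/(10\sqrt N)$ of $\bar{\bs X}$ with probability at least $3/4$. Then
\[
n\ge\frac{d}{6\ln(1+2N\max_{u,v}q_{uv})}.
\]
If the network is an undirected graph, then also $n\ge D/2$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
By Markov's inequality, Theorem~\ref{thm:avg} with $\kappa=10^{-3}$ and $\delta=0.1$ solves this task. For polynomially bounded link strengths, the optimal number of slots is therefore $d+D$ up to logarithmic factors on each undirected graph. The same holds on each network whatsoever once $d\ge D$.
\end{remark}

\begin{theorem}\label{thm:pg}
Under Assumptions~\ref{asm:channel} and~\ref{asm:policy}, let $0<\epsilon\le V^2$, $\alpha=1/(2L)$, and
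\[
K=\Big\lceil\frac{16L\overline l}{(1-\gamma)\epsilon}\Big\rceil,\quad
M_0=\Big\lceil\frac{8V^2}{N\epsilon}\Big\rceil,\quad
M=\Big\lceil\frac{V}{N\sqrt\epsilon}\Big\rceil .
\]
The iterates of every agent in Algorithm~\ref{alg:pg} satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J(\bth^k)\|^2\le\epsilon .
\]
For fixed $G,F,\overline l,\gamma$, the algorithm uses $\Ot((1+\sigma^2)(d+D)/\epsilon)$ slots and $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1})$ trajectories per agent.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:pg}.
\end{proof}

\begin{remark}
The speedup is linear for $N\le\epsilon^{-1/2}$, and there is no error floor for any $N$ or $\sigma^2$. The iteration and trajectory counts are those of variance-reduced PG with ideal aggregation~\cite{shen,wang24}. What is new is that they hold on every network at this cost per iteration. Theorem~\ref{thm:lower} concerns one aggregation, and we do not claim that the number of iterations is optimal.
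\end{remark}

\section{Examples}
We compare guarantees analytically, with $\sigma^2=1$. No simulations are reported.

\emph{One hub.} Join one agent to all others by links of unit strength. Then $D\le2$, and an iteration takes $\Ot(d)$ slots. This is the cost in~\cite{yang}, now with a noisy downlink.

\emph{Two cliques.} Join two cliques of $N/2$ agents by one link. The test vector that equals $1$ on one clique and $-1$ on the other shows that every symmetric stochastic mixing matrix has spectral gap at most $4/N$. Guarantees based on the gap therefore charge $\Omega(\sqrt N)$ exchanges of $d$-dimensional vectors per iteration, even with acceleration~\cite{lu}. Here $D\le3$, and Theorem~\ref{thm:avg} gives $\Ot(d)$ slots.

\emph{A line with crosstalk.} Let consecutive agents on a line have $q_{uv}=1$, and let all other pairs have $q_{uv}=N^{-1/2}$. Suppose $m$ agents send to neighbors on the line with powers $P_1,\dots,P_m$, each with signal-to-interference ratio at least one. Then $P_i\ge N^{-1/2}\sum_{i'\ne i}P_{i'}$, and summing over $i$ gives $m\le1+\sqrt N$. At one coordinate per slot, gossip or tree aggregation on these links needs $\Omega(d\sqrt N)$ slots for every agent to send once, under any power control. However, any $\lceil\sqrt N\rceil$ agents together reach everyone, so $D\le\lceil\sqrt N\rceil$. Theorem~\ref{thm:avg} gives $\Ot(d+\sqrt N)$ slots.

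\section{Conclusion}
Any wireless network that can flood a message in $D$ hops can also average its agents' gradient estimates at the pooled accuracy in $\Ot(d+D)$ channel uses. The linear speedup of over-the-air PG therefore needs neither a controller nor a favorable topology.

Several questions remain. Our schedule is computed once from the mean link strengths, and it would be useful to build it from local measurements alone. We have not optimized the logarithmic factors. Finally, the $1/N$ variance relies on the estimates having a common mean, so agents in different environments require further ideas.

\appendices
\section{Proof of Lemma~\ref{lem:flood}}\label{app:flood}
For an agent $v$, sort the numbers $Q(\B_a(t_a),v)$, $a\in\Hs$, in decreasing order. Call the first $k_0-1$ sources \emph{loud at $v$}, or all of them if there are fewer. Since there is no star, the $k$-th number is less than $1/k$ for every $k\ge k_0$. Hence
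\begin{equation}\label{eq:quiet}
\sum_{a\text{ not loud at }v}Q(\B_a(t_a),v)\le\ln N .
\end{equation}
If $v\in\B_a(t_a+1)$, then $Q(\B_a(t_a),v)\ge1$, so $a$ is loud at $v$. This proves the last claim of the lemma.

\emph{Transmission.} The level of $u$ for the source $a$ is the least $t$ with $u\in\B_a(t)$. We use $b+D$ blocks of $R$ slots and represent bits by $\pm1$. In each slot, the shared seed independently switches each source on with probability $1/k_0$, and marks each agent as a talker or a listener with probability $1/2$.

Agent $u$ \emph{serves} $a$ if it is a talker and $a$ is the only switched-on source with $u\in\B_a(t_a)$. In block $\tau$, an agent of level $t$ that serves $a$ sends bit number $\tau-t$ of the message of $a$, if this bit exists. In all other cases it is silent. The energy constraint holds.

\emph{Decoding.} Fix $a$ and an agent $v$ of level $\ell$, where $1\le\ell\le t_a+1$. It decodes bit $i$ at the end of block $i+\ell-1$, one block before it may have to send this bit. It suffices to bound the error probability in a run where agents always transmit and subtract the correct bits, since the real run agrees with that run up to the first error.

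Consider a slot of block $i+t$, where $0\le t<\ell$. Call it \emph{usable} if $v$ is a listener and every source other than $a$ that is loud at $v$ is off. Among the agents serving $a$:
\begin{itemize}
\item those of level $t$ send bit $i$, whose value we denote by $\beta$;
\item those of higher level send earlier bits, which $v$ knows by the time of decoding and subtracts;
\item those of lower level, if any, lie in $\B_a(\ell-2)$, whose total strength at $v$ is less than $1$.
\end{itemize}
Let $\Psi=\sum_uh_{uv}$ and $\tilde\Psi=\sum_u\sqrt{q_{uv}}e^{\mathrm{j}\psi_{uv}}$, summed over the agents of level $t$ that serve $a$. In a usable slot, $v$ is left with $y'=\beta\Psi+z'$. Given the seed, $z'$ is centered and independent of $(\Psi,\tilde\Psi)$. By \eqref{eq:quiet},
\[
\E|z'|^2\le 2(1+\ln N)+\sigma^2\triangleq\sigma_1^2 .
\]
For $r\in[R]$, let $Z_r$ be the sum of $\mathrm{Re}(\tilde\Psi^{*}y')$ over the $r$-th slots of the blocks $i,\dots,i+\ell-1$, omitting unusable slots. The $Z_r$ are independent and identically distributed.

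Let $P_t$ be the total strength of level $t$ at $v$, and let $P=\sum_{t<\ell}P_t\ge1$. An agent $u$ of level $t$ serves $a$ in a usable slot if $a$ is on, $u$ talks, $v$ listens, and at most $2(k_0-1)$ specified sources are off. This has probability at least
\[
\frac1{4k_0}\Big(1-\frac1{k_0}\Big)^{2(k_0-1)}\ge\frac1{30k_0}.
\]
The phases are independent and uniform, so cross terms have mean zero, and
\[
\E[\beta Z_r]\ge m_hP/(30k_0).
\]
Given the seed, \eqref{eq:mart} yields $\|\tilde\Psi\|_4^2\le3P_t$ and $\|\Psi\|_4^2\le12P_t$. Different slots are independent, so
\[
\mathrm{Var}(Z_r)\le\sum_{t<\ell}\big(36P_t^2+\sigma_1^2P_t\big)\le(36+\sigma_1^2)P^2 .
\]
By Chebyshev's inequality, the mean of $\mathcal{O}(k_0^2\sigma_1^2)$ of the $Z_r$ has sign $\beta$ with probability at least $3/4$. By Hoeffding's inequality, a majority vote over $\mathcal{O}(\log(Nb/\delta))$ such means errs with probability at most $\delta/(N^2b)$. This determines $R$. A union bound over $a$, $v$ and $i$ completes the proof.

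\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
For each $a\in\Hs$ we maintain integers $r_a\le\overline r_a$ and a current star $(u,\C)$ with $a\in\C$, such that
\begin{enumerate}
\item[(i)] the floods scheduled so far deliver the message of $a$ to $\B_a(r_a)$;
\item[(ii)] $Q(\B_a(\overline r_a),u)\ge1/|\C|$.
\end{enumerate}
Here $\C$ always denotes the membership of the star when it was formed. Initially $r_a=0$, $\overline r_a=D$, and all sources have the star $(u,\Hs)$ for one arbitrary agent $u$. Property (ii) holds because $u\in\B_a(D)$ and $q_{uu}=1$.

In one step, form the family of all sources with $r_a<\overline r_a$, with radii $t_a=\lfloor(r_a+\overline r_a)/2\rfloor$. While this family contains a star, remove the members of one such star. A star can be found by sorting the strengths at each possible center. Each removed source adopts its new star and sets $\overline r_a=t_a$. The remaining family has no star. We schedule one application of Lemma~\ref{lem:flood} for it, and its sources set $r_a=t_a+1$.

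Both updates preserve (i) and (ii). They also reduce the number of integers in $[r_a,\overline r_a]$ to at most half, rounded up. After $\Gamma-1$ steps, $r_a=\overline r_a$ for all $a$, which gives (a).

Each $\I_a$ is either $\{a\}$ or a set $\B_a(t_a+1)$ from one of the floods. By Lemma~\ref{lem:flood}, an agent lies in at most $1+(\Gamma-1)k_0$ of these sets, which gives (b).

For each star $(u,\C)$ ever formed, let $\C'\subseteq\C$ consist of the sources whose final star it is. The sets $\C'$ partition $\Hs$. Keep $\C'$ as a group, with center $u$, if $|\C'|\ge|\C|/(2\Gamma)$. Then (c) follows from (ii) and $|\C|\ge k_0=4\Gamma$.

Stars formed in the same step are disjoint. The sizes of all stars, including the initial one, therefore add up to at most $\Gamma|\Hs|$. The discarded sets $\C'$ thus contain at most $\Gamma|\Hs|/(2\Gamma)=|\Hs|/2$ sources, which gives (d).

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
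We first analyze an \emph{ideal run}, in which every flood delivers its vector exactly and the energy constraint is ignored. The error of this run is the vector $\bs e$ in the lemma. An integer $R$ will be fixed in Step 5. Note that $\Gamma$ and $k_0$ are $\mathcal{O}(p)$.

\emph{Step 1: the invariant.} Each agent $v$ has a vector $\bs x_v$ and a deterministic weight $w_v\ge0$. It is a \emph{holder} if $w_v>0$, and otherwise $\bs x_v=0$. We maintain
\begin{equation}\label{eq:inv}
\Big\|\sum_vc_v\bs x_v\Big\|_p^2\le\omega^2\sum_vc_vw_v\quad\text{for all }c\in[0,1]^N.
\end{equation}
By \eqref{eq:input}, this holds initially with $w_v=1$. Every update has the form
\[
\bs x_v'=\sum_aW_{va}\bs x_a+\bs e_v,\qquad w_v'=\sum_aW_{va}w_a+\Delta_v .
\]
Here $W$ is a deterministic nonnegative matrix whose columns sum to one, the $\bs e_v$ have mean zero given the past, and the deterministic increments $\Delta_v\ge0$ satisfy
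\begin{equation}\label{eq:incr}
p\Big\|\sum_vc_v\bs e_v\Big\|_p^2\le\omega^2\sum_vc_v\Delta_v\quad\text{for all }c\in[0,1]^N.
\end{equation}
Since $W^{\top}c\in[0,1]^N$, inequality \eqref{eq:mart} shows that such an update preserves \eqref{eq:inv}. It changes $\sum_v\bs x_v$ by the martingale difference $\sum_v\bs e_v$.

We will ensure that all increments of all updates total at most $\eta N$. Then the total weight never exceeds $2N$. Moreover, \eqref{eq:mart} and \eqref{eq:incr} with $c=(1,\dots,1)$ give $\|\bs e\|_p^2\le\eta N\omega^2$.

\emph{Step 2: rounding and choice of a class.} Each pass through the loop starts with every holder rounding each coordinate, independently and without bias, to a multiple of $\omega/\sqrt{Rd}$. The error of each holder has norm at most $\omega/\sqrt R$. By \eqref{eq:mart}, condition \eqref{eq:incr} holds with $W=I$ and $\Delta_v=p^2/R$ for each holder.

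Put a holder in class $0$ if $w_a\le1$, and in class $j\ge1$ if $2^{j-1}<w_a\le2^j$. There are at most $n_c=2+\lceil\log_2N\rceil$ classes. If fewer than $k_0n_c$ holders remain, each floods its vector to everyone in turn. Lemma~\ref{lem:flood} applies because a single source forms no star. All agents then output the sum.

Otherwise let $\Hs$ be a largest class, with index $j$. Then $|\Hs|\ge k_0$ and
\begin{equation}\label{eq:class}
2^j|\Hs|\le4N .
\end{equation}
Apply Lemma~\ref{lem:plan}, so that all agents in $\I_a$ know $\bs x_a$. Put $\lambda=\Gamma k_0$.

\emph{Step 3: analog merging.} For each power of two $k\le N$, we treat the groups with $k\le|\C_i|<2k$ together as one \emph{batch}. Different batches use different slots. Let $\C$ be the union of the groups in a batch, and let $\U$ be the set of their centers. By Lemma~\ref{lem:plan}(c),
\begin{equation}\label{eq:batch}
k|\U|\le|\C|,\qquad Q(\I_a,\U)\ge\frac1{4\Gamma k}\ \text{ for }a\in\C .
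\end{equation}
If $\I_a$ meets $\U$, then one fixed agent $v\in\I_a\cap\U$ takes over $\bs x_a$, which it already knows, and we set $W_{va}=1$. Let $\C^{\circ}$ consist of the other members of $\C$. Each agent $u\notin\U$ forms
\[
\bs o_u=\sum_{a\in\C^{\circ}:\,u\in\I_a}\frac{\bs x_a}{Q(\I_a,\U)} .
\]
Each coordinate is sent in $R$ slots, during which all agents in $\U$ listen. In such a slot, $u$ sends its coordinate of $\bs o_u$ multiplied by $\mu f_u$, where
\[
f_u=\sum_{v\in\U}\sqrt{q_{uv}}e^{-\mathrm{j}\psi_{uv}},\qquad
\mu^2=\frac{d}{4e^2p\Gamma\lambda^2\omega^22^jk}.
\]
Each $v\in\U$ averages $\mathrm{Re}(y_v)/(\mu m_h)$ over the $R$ slots. Since $\E[h_{uv}f_u]=m_hq_{uv}$, the resulting vector has conditional mean
\[
\sum_{u\notin\U}q_{uv}\bs o_u=\sum_{a\in\C^{\circ}}W_{va}\bs x_a,\qquad
W_{va}\triangleq\frac{Q(\I_a,v)}{Q(\I_a,\U)} .
\]
These coefficients sum to one over $v\in\U$. Thus a signal that leaks to another center of the batch still counts correctly toward the total.

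When all batches are done, the members of the groups drop their old vectors. All other agents keep theirs, so that $W_{aa}=1$ for them, and each center adds what it has obtained.

\emph{Step 4: energy and error of a batch.} The sum defining $\bs o_u$ has at most $\lambda$ terms, and $Q(u,\U)\le Q(\I_a,\U)$ for each of them. Since \eqref{eq:inv} gives $\|\bs x_a\|_p^2\le\omega^2w_a$, we obtain
\begin{equation}\label{eq:load}
\begin{split}
Q(u,\U)\|\bs o_u\|_p^2&\le\lambda\omega^2\sum_{a\in\C^{\circ}:\,u\in\I_a}\frac{w_a}{Q(\I_a,\U)}\\
&\le4\Gamma\lambda^2\omega^22^jk,
\end{split}
\end{equation}
where the second line uses \eqref{eq:batch}. By \eqref{eq:mart}, $\|f_u\|_p^2\le pQ(u,\U)$. Apply the triangle inequality in $L^{p/2}$ conditionally on the past, and then take expectations. The energy $\mathcal{E}_u$ that $u$ spends in the batch satisfies
\begin{equation}\label{eq:energy}
\|\mathcal{E}_u\|_{p/2}\le R\mu^2p\,Q(u,\U)\|\bs o_u\|_p^2\le Rd/e^2 .
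\end{equation}

Fix $c\in[0,1]^N$. The contribution of the batch to $\sum_vc_v\bs e_v$ is a fading part $\bs e^{\mathrm f}$ plus a noise part $\bs e^{\mathrm n}$. In one slot, put
\[
\zeta_u=\mathrm{Re}\Big(f_u\sum_{v\in\U}c_vh_{uv}\Big),\qquad
Q_c(u)=\sum_{v\in\U}c_vq_{uv}.
\]
By \eqref{eq:mart} and $c_v^2\le c_v$, we have $\|f_u\|_{2p}^2\le2pQ(u,\U)$ and $\|\sum_{v\in\U}c_vh_{uv}\|_{2p}^2\le4p^2Q_c(u)$. H\"older's inequality gives
\[
\|\zeta_u-\E\zeta_u\|_p^2\le32p^3Q(u,\U)Q_c(u).
\]
The $\zeta_u$ are independent across agents and slots. Each coordinate of $\bs e^{\mathrm f}$ is a sum, over $u$ and over $R$ slots, of $(\zeta_u-\E\zeta_u)/(Rm_h)$ times that coordinate of $\bs o_u$. Apply \eqref{eq:mart} conditionally on the past, then the triangle inequality in $L^{p/2}$, and then the first line of \eqref{eq:load}. This gives
\begin{align*}
\|\bs e^{\mathrm f}\|_p^2&\le\frac{32p^4}{Rm_h^2}\sum_{u\notin\U}Q_c(u)Q(u,\U)\|\bs o_u\|_p^2\\
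&\le\frac{32p^4\lambda\omega^2}{Rm_h^2}\sum_{v\in\U}c_v\sum_{a\in\C^{\circ}}W_{va}w_a .
\end{align*}
The receiver noises are independent Gaussians, so
\[
\|\bs e^{\mathrm n}\|_p^2\le\frac{p\,d\,\sigma^2}{R\mu^2m_h^2}\sum_{v\in\U}c_v
\le\frac{p^{\mathcal{O}(1)}\omega^2\sigma^22^jk}{R}\sum_{v\in\U}c_v .
\]
We combine the two parts, and then all batches, using \eqref{eq:mart}. For a suitable constant $C$, condition \eqref{eq:incr} holds if each batch adds
\[
\frac{p^{C}}R\Big(\sum_{a\in\C^{\circ}}W_{va}w_a+\sigma^22^jk\Big)
\]
to $\Delta_v$ for each of its centers $v$. The batches are disjoint subsets of $\Hs$. By \eqref{eq:batch} and \eqref{eq:class}, the increments of one merging therefore total at most $4N(1+\sigma^2)p^C/R$.

\emph{Step 5: number of passes.} By Lemma~\ref{lem:plan}(c) and (d), a merging reduces the number of holders by at least $|\Hs|/4$. This is at least a fraction $1/(4n_c)$ of all holders, so there are $\mathcal{O}(p^2)$ passes. Take $R=\lceil(1+\sigma^2)p^{C'}/\eta\rceil$ with $C'$ large enough. By induction over the updates, the increments total at most $\eta N$, as required in Step~1. The weights, classes and groups are deterministic, so every agent can compute the same schedule in advance.

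\emph{Step 6: the real run.} A rounded vector of norm at most $e\omega\sqrt{2N}$ can be encoded in $b=\mathcal{O}(d\log(NRd))=\mathcal{O}(dp)$ bits. In the real run, a holder with a longer vector sends zero. An agent falls silent rather than exceed energy $Rd$ in a batch. Each flood uses Lemma~\ref{lem:flood} with $\delta=e^{-p}$. The energy constraint then always holds.

The real run equals the ideal run unless a vector is too long, an energy budget is exceeded, or a flood fails. By Markov's inequality with \eqref{eq:inv} and \eqref{eq:energy}, and by Lemma~\ref{lem:flood}, each such event has probability at most $e^{-p}$. There are at most $Np^{\mathcal{O}(1)}$ of them.

Finally, there are $p^{\mathcal{O}(1)}$ floods of $(1+\sigma^2)(d+D)p^{\mathcal{O}(1)}$ slots each, and $p^{\mathcal{O}(1)}$ batches of $Rd$ slots each. This gives the stated length.

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
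For a large constant $C$, let
\[
p=C\ln\frac{Nd(1+\sigma^2)(2+B/\nu)}{\kappa\delta},\qquad\eta=\frac{\kappa}{64p^2}.
\]
These satisfy the condition on $p$ in Lemma~\ref{lem:sum}. By \eqref{eq:mart}, for $c\in[0,1]^N$,
\[
\Big\|\sum_ic_i(\bs X_i-\bs g)\Big\|_p\le p\nu\Big(\sum_ic_i\Big)^{1/2}.
\]
In particular, $\|\bar{\bs X}-\bs g\|_p\le p\nu/\sqrt N$.

Start from $\hat{\bs g}_0=0$. In round $t$, run Algorithm~\ref{alg:sum} on the residuals $\bs x_i=\bs X_i-\hat{\bs g}_t$, and add $1/N$ times its output to $\hat{\bs g}_t$. In the ideal run this gives $\hat{\bs g}_{t+1}=\bar{\bs X}+\bs e/N$, which has conditional mean $\bar{\bs X}$.

We construct deterministic bounds $\varrho_t\ge\|\hat{\bs g}_t-\bar{\bs X}\|_p$, starting with $\varrho_0=B+p\nu/\sqrt N$. Write
\[
\bs x_i=(\bs X_i-\bs g)+(\bs g-\bar{\bs X})+(\bar{\bs X}-\hat{\bs g}_t).
\]
Since $\sum_ic_i\le(N\sum_ic_i)^{1/2}$, condition \eqref{eq:input} holds with $\omega_t=2p\nu+\sqrt N\varrho_t$. By Lemma~\ref{lem:sum}, we may take
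\[
\varrho_{t+1}=\frac{\sqrt\eta\,\omega_t}{\sqrt N}\le\frac{\sqrt\kappa\,\nu}{4\sqrt N}+\frac{\varrho_t}2 .
\]
Hence $\varrho_t\le\sqrt\kappa\,\nu/(2\sqrt N)+2^{-t}\varrho_0$. After $\mathcal{O}(p)$ rounds this is at most $\sqrt\kappa\,\nu/\sqrt N$, and the last iterate $\hat{\bs g}$ of the ideal run satisfies \eqref{eq:avg}. The real run differs from it with probability at most $Np^{\mathcal{O}(1)}e^{-p}\le\delta$. The number of slots follows from Lemma~\ref{lem:sum}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Condition on the inputs of at most $N/2$ agents. Then $\bar{\bs X}$ is an isotropic Gaussian with variance at least $\nu^2/(2Nd)$ per coordinate. Among balls of a given radius, the one centered at its mean is the most likely. Also, $\mathbb{P}(\chi_d^2\le x^2d)\le(x\sqrt e)^d$ for $x<1$. Therefore any fixed ball of radius $\nu/(10\sqrt N)$ contains $\bar{\bs X}$ with probability at most
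\begin{equation}\label{eq:ball}
(\sqrt{2e}/10)^d\le4^{-d}.
\end{equation}

On an undirected graph, the output of $v$ after $n$ slots depends only on the inputs within distance $n$ of $v$, and on randomness independent of the inputs. If $n<D/2$, two agents at distance $D$ have disjoint such neighborhoods. One of them contains at most $N/2$ agents, and \eqref{eq:ball} contradicts the success probability $3/4$.

Now consider any network and fix $v$. Reveal to $v$ the signal \eqref{eq:channel} in all $n$ slots, denoted by $\bs y$. Also reveal $\mathcal{G}$, which consists of $\bs X_v$, all fading gains and all random seeds. The output of $v$ is a function of $(\bs y,\mathcal{G})$. If $\bs y$ were independent of $\bar{\bs X}$ given $\mathcal{G}$, the success probability would be at most $4^{-d}$ by \eqref{eq:ball}. The data-processing inequality for relative entropy gives
\[
I(\bar{\bs X};\bs y\,|\,\mathcal{G})\ge\tfrac34d\ln4-\ln2\ge d/3 .
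\]
In each slot, the signal power at $v$ is at most $(\sum_{u\ne v}|h_{uv}|^2)(\sum_u|x_u|^2)$, and the noise is fresh. Bound the entropy of each received symbol, given the gains, by that of a Gaussian. Then use $\ln(1+xx')\le\ln(1+x)+\ln(1+x')$, Jensen's inequality and the energy constraint. This yields
\[
I(\bar{\bs X};\bs y\,|\,\mathcal{G})\le n\ln\big(1+2N\max_{u,v}q_{uv}\big)+n\ln(1+N).
\]
Since $\max_{u,v}q_{uv}\ge1$, the claim follows.

\section{Proof of Theorem~\ref{thm:pg}}\label{app:pg}
Given the past, each input to a call of $\mathsf{Avg}$ is the mean of $M'$ independent, identically distributed vectors of norm at most $B$. Here $(M',B)$ is $(M_0,V)$ or $(M,L\|\bth^k-\bth^{k-1}\|)$, and it is known to all agents. If $B=0$, the call returns zero. Otherwise, by \eqref{eq:mart}, Theorem~\ref{thm:avg} applies with $\nu=2B/\sqrt{M'}$. We take $\kappa=1/4$ and $\delta=\epsilon/(2KV^2)$.

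Consider the run in which every call returns the vector $\hat{\bs g}$ of Theorem~\ref{thm:avg}. Its sampling error and its aggregation error are centered and uncorrelated, and each has second moment at most $B^2/(NM')$.

Let $\bs\varepsilon_k=\bs v_k-\nabla J(\bth^k)$, and let $k'$ be the largest multiple of $NM$ not exceeding $k$. The errors of successive calls are martingale differences, and $2L^2\alpha^2=1/2$. Hence
\[
\E\|\bs\varepsilon_k\|^2\le\frac{2V^2}{NM_0}+\frac1{2NM}\sum_{i=k'}^{k-1}\E\|\bs v_i\|^2 .
\]
Each $\bs v_i$ appears for at most $NM$ values of $k$, so
\begin{equation}\label{eq:errors}
\sum_{k<K}\E\|\bs\varepsilon_k\|^2\le\frac{K\epsilon}4+\frac12\sum_{k<K}\E\|\bs v_k\|^2 .
\end{equation}
Smoothness and $\alpha=1/(2L)$ give
\[
J(\bth^{k+1})\le J(\bth^k)-\frac\alpha2\|\nabla J(\bth^k)\|^2+\frac\alpha2\|\bs\varepsilon_k\|^2-\frac\alpha4\|\bs v_k\|^2 .
\]
Summing, and using \eqref{eq:errors} and $0\le J\le\overline l/(1-\gamma)$, we obtain
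\[
\frac1K\sum_{k<K}\E\|\nabla J(\bth^k)\|^2\le\frac{4L\overline l}{(1-\gamma)K}+\frac\epsilon4\le\frac\epsilon2 .
\]
All agents follow this run except with probability $K\delta$. Since $\|\nabla J\|\le V$, the exceptional event adds at most $K\delta V^2=\epsilon/2$.

Each agent samples at most $(1+K/(NM))M_0+KM$ trajectories. Since $M_0/(NM)\le1+8V/(N\sqrt\epsilon)$, this is $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1})$. There are $K$ calls of $\mathsf{Avg}$, each with $B/\nu=\sqrt{M'}/2$, which gives the number of slots.

\end{document}
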